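# The Price of Lingering in Distributed Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Carrier-sensing algorithms can match the throughput of a centralized scheduler, but their backlog may grow much faster than $1/(1-\rho)$ as the load $\rho$ approaches one. Simatos, Bouman and Borst traced this growth, for aggressive rules on one topology, to a lingering effect.

We determine how much of it is unavoidable. We work in the continuous-time model where a node senses only whether a neighbor is active, and measures time with a Poisson clock of fixed rate. Algorithms are otherwise arbitrary and may use unlimited memory. On every connected conflict graph $G$, the smallest achievable mean backlog, for the worst arrival rates of load $\rho$, is
$$(1-\rho)^{-\frac{2R}{R+1}+o(1)},$$
where $R=R(G)$ is an explicit integer. The exponent is $1$ only for complete graphs, and it is below $2$ for every graph.

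The lower bound holds under an explicit condition on the arrival rates, even for algorithms that know these rates. It establishes a precise form of the conjecture that lingering occurs on all non-complete topologies. The upper bound is attained using carrier sensing alone, by an algorithm that knows the graph and a bound on the load, but not the arrival rates.

## 1. Introduction

In a wireless network, nodes that interfere cannot transmit together. A central scheduler running the MaxWeight algorithm [12] stabilizes such a network whenever possible, and on a fixed conflict graph it keeps the mean backlog of order $1/(1-\rho)$. The first property survives decentralization: nodes that sense the medium and adapt their back-off rates can achieve maximum throughput [6, 8, 9].

The second property has proved more elusive. Bouman, Borst and van Leeuwaarden [1] showed that the cautious rules used in stability proofs produce backlogs exponential in $1/(1-\rho)$. They also showed that fixed back-off rates produce polynomial growth whose degree increases with the network. More aggressive rules can be unstable [5], and their heavy traffic behavior is nonstandard even on complete graphs [3].

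Simatos, Bouman and Borst [11] studied two interfering groups of queues in slotted time. Under their most aggressive rule, a queue that has emptied must wait for the rest of its group before the medium changes hands. They proved that this *lingering* makes the backlog grow as $1/(1-\rho)^2$. They conjectured that it can appear on every non-complete graph, under some algebraic condition on the arrival rates, and asked for a precise formulation.

These results concern particular families of rules. They leave open whether a better rule could restore linear growth and, if not, what the best growth rate is. The hardness results of [10] do not address this, since they concern dependence on the size of the network.

We answer both questions for nodes with Poisson clocks of fixed rate, a class that contains the standard continuous-time models with bounded rates. For the worst arrival rates on a connected graph, the optimal exponent is $2R/(R+1)$. Roughly speaking, $R$ is the number of mutually isolated parts of the network that may have to fall silent together. Thus no algorithm in this class eliminates lingering on a connected non-complete graph. On the other hand, an algorithm tuned to the graph and the load always beats quadratic growth.

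Several ingredients have precedents. Slow transitions between schedules are converted into backlog bounds in [1]. Bradonjić, Kohler and Ostrovsky [2] showed that two radios with clock offset $D$ need about $\sqrt D$ waking slots to meet. Nested periodic patterns for unsynchronized users go back to Massey and Mathys [7], and carrier sensing is used to convey information in [4, 9]. To our knowledge, the lower bound for arbitrary algorithms, the invariant $R$ and the recursive construction attaining it are new.

Section 2 explains the exponent on an example. Sections 3 and 4 present the model and the results. The lower and upper bounds are proved in Sections 5 and 6, and Section 7 discusses their scope.

## 2. Illustrative example

This section is heuristic and is not used in the proofs. Take two groups of two nodes, where each node conflicts with both nodes of the other group. The medium changes hands only when the two nodes holding it are silent together. These two nodes cannot hear each other.

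Suppose they plan to hold the medium for a time $T$. Their Poisson clocks then drift apart by about $\sqrt T$. If each falls silent at its own deadline, the earlier one loses $\sqrt T$ units of service. Stability limits the loss to order $(1-\rho)T$, so $T$ must be of order $(1-\rho)^{-2}$. The waiting group accumulates a backlog of the same order, as in [11].

Now let each node keep transmitting after its deadline, while inserting brief silences that fill a fraction $p$ of the time. The earlier node loses $p\sqrt T$ before the other starts doing so. Two silences coincide after a further time $p^{-2}$, which costs $p^{-1}$. The best choice $p=T^{-1/4}$ gives a loss $T^{1/4}$, and so a backlog of order $(1-\rho)^{-4/3}$.

With $R$ nodes per group the loss becomes $T^{(R-1)/(2R)}$, and the exponent becomes $2R/(R+1)$.

## 3. Model description

### 3.1 Informal description

The network is a finite connected graph $G=(V,E)$ with $n\ge2$ nodes, each with a queue. A node is *active* or *inactive*. It is *blocked* when one of its neighbors is active, and a blocked node cannot activate. The set $\sigma(t)$ of active nodes is therefore an independent set, which we call a *schedule*. As in [1, 3], a node may be active while its queue is empty.

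A node observes its own queue, its own clock, and whether it is blocked. It has no other means of communication.

### 3.2 Parameters

Packets arrive at node $v$ at rate $\lambda_v$ and are served at rate $1$. Clocks tick at a fixed rate $\nu>0$. The *load* of $\boldsymbol\lambda=(\lambda_v)$ is
$$\min\Big\{\sum_I a_I:\ a_I\ge0,\ \sum_I a_I\mathbf 1_I\ge\boldsymbol\lambda\Big\},$$
where $I$ ranges over schedules. It is a monotone and subadditive function of $\boldsymbol\lambda$.

### 3.3 Formal description

Node $v$ carries three Poisson processes: *arrivals* at rate $\lambda_v$, *service points* at rate $1$ and *ticks* at rate $\nu$. Each point has a uniform random mark, available for randomization. All these objects are independent. At a service point, a packet leaves if $v$ is active and its queue is not empty.

The *history* of $v$ is the ordered list of its own points, with their kinds and marks, and of its changes between blocked and unblocked. The list carries no time stamps. An *algorithm* specifies for each node, as a measurable function of its history, whether it changes its activity at each of its own points. Activation is allowed only when the node is unblocked. These functions may depend on $v$, $G$, $\nu$ and $\boldsymbol\lambda$.

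This includes all rules whose activation and deactivation rates are functions of the local queue length bounded by $\nu$. It also includes rules that count, learn, or remember what they have sensed.

The system starts empty and inactive. If $Q_v(t)$ is the queue length at $v$, the *mean backlog* is
$$\overline Q=\limsup_{t\to\infty}\frac1t\int_0^t\sum_v\mathbb E\,Q_v(s)\,ds .$$

### 3.4 Additional notation

We write $\varepsilon=1-\rho$, and $x\pm y$ for a number in $[x-y,x+y]$. The letters $c,C$ denote positive constants that do not depend on $\rho$ and may change from line to line.

Let $Q^*(\rho)$ be the supremum, over arrival rates of load at most $\rho$, of the infimum of $\overline Q$ over all algorithms.

## 4. Overview of main results

### 4.1 The rendezvous number

A *$k$-cut* consists of a nonempty set $W\subset V$ and an independent set $S\subset V\setminus W$ such that every node of $W$ has neighbors belonging to $S$ in at least $k$ different components of $G-W$. While $S$ is active, no node of $W$ can transmit until $k$ components release the medium together.

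Set $R(G)=1$ if $G$ is complete. Otherwise, let $R(G)$ be the largest $k\ge3$ for which a $k$-cut exists, and let $R(G)=2$ if there is none. We call $R=R(G)$ the *rendezvous number*.

It is at most the number of leaves of a largest induced star, but can be much smaller. For example, a wheel with at least four rim nodes has $R=2$. Its center may need many nodes to be silent, but they can coordinate along the rim.

### 4.2 A condition on the arrival rates

Let $\boldsymbol\lambda^*$ have load $1$. A *price vector* for $\boldsymbol\lambda^*$ is a vector $\mathbf p\ge0$ with $\mathbf p\cdot\boldsymbol\lambda^*=1$ and $\mathbf p\cdot\mathbf 1_I\le1$ for every schedule $I$. A schedule is *efficient* if equality holds.

Let $I$ be a schedule and let $V_1,\dots,V_m$ be disjoint nonempty sets of nodes, called *blocks*. A schedule *disturbs* $V_i$ if it omits a node of $I\cap V_i$. A *boundary node* lies in no block but has a neighbor in one. For $k\ge2$, we call $I$ *$k$-locked* if the blocks can be chosen so that:

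* **(L1)** Every boundary node has a neighbor in $I\cap V_i$ for at least $k$ values of $i$, and some boundary node $w$ has $\lambda_w^*>0$.
* **(L2)** No edge joins two different blocks. When $k=2$, such an edge is allowed if each of its ends has a neighbor belonging to $I$ in its own block.
* **(L3)** Every schedule that disturbs at least one and at most $k-1$ blocks is inefficient.

### 4.3 Main results

**Main result 1.** *In the model of Section 3, for every connected graph $G$,*
$$\lim_{\rho\uparrow1}\frac{\log Q^*(\rho)}{\log(1/(1-\rho))}=\frac{2R}{R+1}.$$

On a complete graph, comparison with an M/M/1 queue gives $Q^*(\rho)\ge\rho/(1-\rho)$. The rest follows from the next two results.

**Main result 2.** *Let $\boldsymbol\lambda^*$ have load $1$, and fix a price vector and $k\ge2$. Suppose that no convex combination of efficient schedules that are not $k$-locked dominates $\boldsymbol\lambda^*$. Then there are $c>0$ and $\rho_0<1$ such that, for $\rho_0<\rho<1$ and $\boldsymbol\lambda=\rho\boldsymbol\lambda^*$, every algorithm satisfies*
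$$\overline Q\ge c\,(1-\rho)^{-2k/(k+1)}.$$
*If $G$ is not complete, some $\boldsymbol\lambda^*$, possibly with zero entries, satisfies the hypothesis with $k=R(G)$.*

**Main result 3.** *For every $\delta>0$ there is $C=C(G,\nu,\delta)$ with the following property. For each $\rho<1$ there is an algorithm, depending only on $G,\nu,\delta,\rho$, such that*
$$\overline Q\le C\,(1-\rho)^{-2R/(R+1)-\delta}$$
*for all arrival rates of load at most $\rho$.*

**Remark.** In the following cases, natural arrival rates are already worst possible.

*Regular bipartite graphs.* Let $G$ be $d$-regular and bipartite with $d\ge2$, and take $\lambda^*_v=1/2$ and uniform prices. The only efficient schedules are the two sides. Each is $d$-locked with its nodes as singleton blocks, and $R=d$. The exponent is thus $2d/(d+1)$ for the topology $K_{d,d}$ of [11], and $8/5$ for two-dimensional tori with even sides of length at least four.

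*Switches.* Let $G$ be the line graph of $K_{m,m}$ with $m\ge2$. Take a positive doubly stochastic $\boldsymbol\lambda^*$ and uniform prices. The efficient schedules are the perfect matchings, and each is $2$-locked with singleton blocks. There is no induced star with three leaves, so the exponent is $4/3$.

## 5. Analysis of the lower bound

### 5.1 Control of the release time

Let $\mathcal F_s$ be the past of the network up to time $s$. Let $Y(s,u)$ be the number of points in $(s,s+u]$, at any node, immediately after which the schedule is inefficient.

Fix a $k$-locked schedule $I$ and its blocks. On $\{\sigma(s)=I\}$, let $s+\tau$ be the first time after $s$ at which $k$ blocks are disturbed simultaneously.

**Lemma 5.1.** *On $\{\sigma(s)=I\}$, all boundary nodes are inactive during $[s,s+\tau)$, and $\tau$ is determined by $\mathcal F_s$ and the later points in the blocks. Moreover, for all $u,y>0$,*
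$$\mathbb P\big(u<\tau\le2u,\ Y(s,2u)\le y\mid\mathcal F_s\big)\le(2ny)^k\,u^{-(k-1)/2}.$$

*Proof.* Before $s+\tau$, boundary nodes are blocked by (L1). Consider an exceptional edge in (L2), so that $k=2$. If one end is active, its block is disturbed. The other block is then undisturbed, so the other end is already blocked from within its own block.

Hence nothing outside a block affects the histories inside it before $s+\tau$. Up to and including that time, the activity in each block agrees with that of an *isolated copy*, obtained by deleting all other nodes at time $s$. This proves the first assertion.

The points of block $i$ after $s$ form a Poisson process $N_i$ of rate at least $1$. Label each point by its node, kind and mark. The processes $N_i$ are independent of each other and of the sequences of labels. Since histories have no time stamps, the state of an isolated copy after its $j$th point depends only on $\mathcal F_s$ and the labels. Let $D_i$ consist of the first $\lfloor2y\rfloor$ indices $j$ after which copy $i$ is disturbed, or all of them if there are fewer.

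Suppose the event in the lemma occurs, and write $Y=Y(s,2u)$. By (L3), each point before $s+\tau$ that leaves some block disturbed is counted by $Y$. There is at least one such point, because $k\ge2$ and a point changes the activity of at most one node. Each copy therefore has at most $Y+1\le2Y$ disturbed indices up to $s+\tau$. Consequently $N_i(\tau)\in D_i$ for each block disturbed at $s+\tau$.

Thus there are distinct blocks $i_1,\dots,i_k$ and indices $j_r\in D_{i_r}$ such that the $j_1$th point of $N_{i_1}$ occurs at a time $x>u$, and $N_{i_r}(x)=j_r$ for $r\ge2$.

Condition on $\mathcal F_s$ and the labels. There are at most $(2ny)^k$ choices of blocks and indices. Every atom of a Poisson law with mean $\mu$ is at most $\mu^{-1/2}$. Conditioning also on $N_{i_1}$, we see that each choice succeeds with probability at most $u^{-(k-1)/2}$. ∎

### 5.2 Proof of the main result 2

Constants in this proof do not depend on the algorithm. We may assume $\overline Q<\infty$. Then there are arbitrarily large $t$ with $\sum_v\mathbb EQ_v(t)\le\varepsilon t$. For such a $t$, put
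$$\pi(I)=\frac1t\int_0^t\mathbb P(\sigma(s)=I)\,ds .$$
Comparing arrivals with service gives
$$\sum_I\pi(I)\mathbf 1_I\ge\boldsymbol\lambda^*-2\varepsilon\mathbf 1_V. \tag{1}$$

Taking the scalar product with $\mathbf p$ shows that inefficient schedules have total mass at most $C\varepsilon$. Every point counted by $Y(0,t)$, except possibly the last, is followed by a point of $(0,t]$ that finds the schedule inefficient. Points occur at a bounded rate, so
$$\mathbb EY(0,t)\le1+C\varepsilon t. \tag{2}$$

Next, there is $\pi_0>0$ such that, for small $\varepsilon$, (1) forces $\pi(I)\ge\pi_0$ for some $k$-locked $I$. Otherwise a limit of such distributions as $\varepsilon\to0$ would dominate $\boldsymbol\lambda^*$ while charging only efficient schedules that are not $k$-locked. Fix this $I$.

Let $U=\theta\varepsilon^{-2k/(k+1)}$, with $\theta$ to be chosen. Take $t\ge\max(1/\varepsilon,4U/\pi_0)$, and let $s$ be uniform on $[0,t-U]$ and independent of the network. Then $\mathbb P(\sigma(s)=I)\ge3\pi_0/4$. By (2), $\mathbb EY(s,2u)\le C\varepsilon u$ whenever $2u\le U$. Markov's inequality and Lemma 5.1 give
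$$\mathbb P(\sigma(s)=I,\ u<\tau\le2u)\le\frac{C\varepsilon u}{y}+Cy^ku^{-(k-1)/2}.$$
With $y=\varepsilon^{1/(k+1)}u^{1/2}$, the right side is $C\varepsilon^{k/(k+1)}u^{1/2}$. Summing over $u=U/2,U/4,\dots$ yields
$$\mathbb P(\sigma(s)=I,\ \tau\le U)\le C\sqrt\theta .$$
Choose $\theta$ so that this is at most $\pi_0/4$.

With probability at least $\pi_0/2$, we then have $\sigma(s)=I$ and $\tau>U$. On this event, the node $w$ of (L1) receives no service in $(s,s+U]$. By Lemma 5.1 the event is independent of the number of arrivals at $w$ in that interval. Therefore
$$\mathbb EQ_w(s+U)\ge\rho\lambda^*_wU\pi_0/2 .$$
Since $t$ can be arbitrarily large, $\overline Q\ge cU$, as claimed.

It remains to construct $\boldsymbol\lambda^*$ for $k=R\ge2$. We first choose a maximal independent set $S$ and blocks.

* If $R\ge3$, take an $R$-cut $(W,S)$ and extend $S$ to a maximal independent set. It remains disjoint from $W$. The blocks are the components of $G-W$, and $w$ is any node of $W$.
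* If $R=2$, take an induced path $v,w,v'$ and a maximal independent set $S\supset\{v,v'\}$. For each $x\in S$, form a block from $x$ and the nodes whose only neighbor in $S$ is $x$. The remaining nodes have at least two neighbors in $S$. An edge between blocks has no end in $S$, so it is allowed by (L2).

Let $N$ be the set of neighbors of $w$ in $S$, and put $S'=(S\setminus N)\cup\{w\}$. Define
$$\boldsymbol\lambda^*=\frac{\mathbf 1_S+\mathbf 1_{S'}}2,\qquad\mathbf p=\frac{\mathbf 1_S+|N|\,\mathbf 1_{\{w\}}}{|S|}.$$
Then $\boldsymbol\lambda^*$ has load $1$ and $\mathbf p$ is a price vector. The only efficient schedule without $w$ is $S$. A schedule that disturbs fewer than $R$ blocks contains a neighbor of $w$, so (L3) holds and $S$ is $R$-locked. All other efficient schedules contain $w$ and give no service to $N$, so their convex combinations cannot dominate $\boldsymbol\lambda^*$. ∎

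## 6. Analysis of the upper bound

The main task is to serve a schedule for a time $T$ and then silence the whole network, losing little more than $T^{(R-1)/(2R)}$ units of service. We do this recursively, bringing together at most $R$ groups of nodes at a time.

### 6.1 Scales and timers

Put $\gamma=(R-1)/(2R)$ and fix an integer $M\ge12n^2$. Let $B$ be the smallest integer $B\ge B_0$ such that $T=B^M$ satisfies
$$\varepsilon T^{1-\gamma}\ge B^{5n^2+1}. \tag{3}$$
In this section, $B_0$ and all constants depend only on $G,\nu,M$, and $B_0$ is taken large enough for the estimates below.

We will prove $\overline Q\le CT$. This suffices, because
$$T\le C\varepsilon^{-M/(M(1-\gamma)-5n^2-1)},$$
and the exponent tends to $1/(1-\gamma)=2R/(R+1)$ as $M\to\infty$.

A timer of *nominal length* $\ell$ expires at the $\lceil\nu\ell\rceil$th tick after it is set. Clocks are *accurate* on an interval if any timer of nominal length $\ell\in[B,T^2]$, set at any node and any time in that interval, would last $\ell\pm\sqrt{B\ell}$. Every node then ticks in each period of length $2B$, and timers with $\ell\ge100B$ err by at most ten percent.

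Sections 6.2–6.4 assume accurate clocks and are deterministic. Inaccurate clocks are handled in Sections 6.5 and 6.6.

### 6.2 Signaling by carrier sensing

The algorithm uses signal types $1,\dots,\bar m$, where $\bar m$ depends only on $G$ and $M$. Each type is emitted by only one node. Put
$$\ell_m=100^{m+1}B,\qquad\Delta=100\,\ell_{\bar m}=O(B).$$

A node *displays* $m$ by repeating the following cycle. It activates at its first unblocked tick, stays active for nominal time $\ell_m$ (a *pulse*), and stays inactive for nominal time $\ell_m$ (a *pause*). The only other transmissions are data *bursts*, which have nominal length at least $B^{4n}$ and also begin at the first unblocked tick. Pulses, pauses and bursts are never interrupted.

A *busy period* of a node is a maximal interval during which it is blocked. At its end, the node *decodes* $m$ if the period outlasted a timer of nominal length $\ell_m/2$ but not one of nominal length $2\ell_m$.

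**Lemma 6.1.**

*(a) A busy period decoded as $m$ contains a pulse of type $m$ and lasts at most $1.2\ell_m$.*

*(b) Every interval of length $\Delta/2$ contains a subinterval of length $2B$ free of pulses.*

*(c) Suppose $x$ displays $m$ throughout an interval of length $\Delta/2$. Let $y$ be a neighbor of $x$, and suppose there is no burst at $x$, $y$ or their neighbors in this interval. Then $y$ decodes $m$ in the interval.*

*Proof.* We use two facts.

First, an interval covered by pulses of types at most $m$ has length at most $1.2\ell_m$. By induction, lower types cannot cover a pause of type $m$, so the interval meets at most one pulse of type $m$. Its length is then at most $1.1\ell_m+2.4\ell_m/100$.

Second, any interval of length $3\ell_m$ contains one of length $0.9\ell_m$ free of type $m$. Indeed, either its initial segment of that length is free, or we can use the pause after a pulse meeting that segment. By iteration, for each $j\le m$ it contains an interval of length $0.9\ell_j$ free of types $j,\dots,m$. This gives (b).

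A busy period containing a burst is too long to be decoded. Otherwise, if its highest pulse type is $m$, its length lies in $[0.9\ell_m,1.2\ell_m]$, and it is decoded as $m$ and nothing else. This gives (a).

For (c), take a subinterval of length $50\ell_m$ free of types above $m$, and measure time from its start. At some time in $[2\ell_m,4.2\ell_m]$, node $x$ is waiting to pulse. By the second fact it has an unblocked tick within a further $\ell_m$. By the first fact, the busy period of $y$ containing the resulting pulse lies within the subinterval. It is therefore decoded as $m$. ∎

To *send* a signal is to display it for nominal time $\Delta$. Unless stated otherwise, an addressee acts nominal time $2\Delta$ after first decoding it, and ignores repetitions meanwhile. In the absence of nearby bursts, all addressees thus act after the sender has finished, and within $3\Delta$ of its start.

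A signal is *relayed* along a fixed simple path by sending it hop by hop, with a separate type for each hop. This takes time $O(\Delta)$.

### 6.3 A hierarchy of clusters

Fix a maximal independent set $S$. We form *clusters*, starting from the singletons of $S$, by two kinds of mergers.

* Two clusters $K_1,K_2$ joined by an edge $x_1x_2$, with $x_r\in K_r$, may be replaced by their union. The *contacts* are $x_1,x_2$ and the *hub* is $x_1$.
* Suppose a node $w$ lies in no cluster, and the clusters containing its neighbors in $S$ are $K_1,\dots,K_k$, with $k\le R$. They may be replaced by $K_1\cup\dots\cup K_k\cup\{w\}$. The hub is $w$, and the contact $x_r$ is a neighbor of $w$ in $K_r$.

Every cluster is connected and contains all neighbors in $S$ of each of its nodes. Thus bursts by nodes of $S$ outside a cluster never block a node inside it.

**Lemma 6.2.** *A sequence of at most $n-1$ mergers, each involving at most $R$ clusters, produces the single cluster $V$.*

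*Proof.* If $G$ is complete, there is one cluster and we add the other nodes one at a time. Let $R\ge2$. If two clusters are adjacent, merge them. Otherwise the clusters are the components of $G-W$, where $W$ is the set of nodes in no cluster. If $W$ is empty, we are done by connectedness. If not, $(W,S)$ is not an $(R+1)$-cut. Some $w\in W$ therefore has its neighbors in $S$ in at most $R$ clusters, and in at least one because $S$ is maximal. So a merger is possible.

Each merger decreases the number of clusters plus $|W|$, which is initially $n$. ∎

Fix such a sequence for each $S$. The initial singletons have *height* $0$, and a merged cluster has height one more than the largest height of its parts. Heights are at most $n-1$.

Also fix one node as the *leader*. The *caller* of $V$ is the leader. The caller of any other cluster is its contact in the merger that absorbs it.

### 6.4 Serving a cluster and releasing the medium

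We define a procedure $\mathrm{Serve}(K,t)$ for $t=B^i$ with $4n\le i\le M$. If $K$ has height $0$, its node transmits a burst of nominal length $t$ and the call returns.

Let $K$ have height $d\ge1$ and parts $K_1,\dots,K_k$. The contact $x_r$ uses two operations:

* in a *listening period*, it displays the signal *open*;
* in a *gap of level $j$*, it waits for nominal time $3\Delta$ and then executes $\mathrm{Serve}(K_r,B^j)$.

These are combined into *runs*. For $j<4n+R$, the run $\mathcal R_j$ is one listening period of nominal length $10B^{j-1}$. For $j\ge4n+R$,
$$\mathcal R_j=\big(\mathcal R_{j-R},\ \text{gap of level }j-R\big)\ \text{repeated }10B^{R-1}\text{ times}.$$

Put $J=\lceil i/2\rceil+2d-1$. The procedure has four steps.

1. The call is relayed within $K$ to the hub, which sends *start* to all contacts at once.
2. Contact $x_r$ executes $\mathrm{Serve}(K_r,t)$ and then the run $\mathcal R_{J+r}$.
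3. As soon as the hub has decoded *open* from every contact within the last nominal time $\Delta$, it sends *stop*. A contact abandons its run immediately on decoding *stop*.
4. When the hub has finished sending, a return signal is relayed within $K$ to the caller.

A hub that is itself a contact acts on its own *start* after nominal time $2\Delta$. It does not display *open*, but counts itself as heard exactly during its listening periods. It abandons its run when it begins to send *stop*.

Signal types specify $S$, $K$, $i$, the sender and the purpose of the signal, so their number depends only on $G$ and $M$. All gaps have levels between $4n$ and $J\le M$, so the recursion is well defined. The gap levels of $x_r$ are congruent to $J+r$ modulo $R$. In particular, *no two contacts have gaps of the same level*.

**Proposition 6.3.** *Suppose that clocks are accurate and only nodes of $S$ transmit bursts. Let $K$ have height $d$. Suppose that $\mathrm{Serve}(K,t)$ is called when no procedure of $K$ or its subclusters is running, and that until it returns the nodes of $K$ transmit only as this call requires. Then:*

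*(i) the call returns after time $t\pm B^{2d+1}\sqrt t$, leaving none of its subprocedures running;*

*(ii) each node of $S\cap K$ is inactive for at most $B^{5n(d+1)}t^\gamma$ of this time.*

*Proof.* For $d=0$, the burst starts within $\Delta/2$ by Lemma 6.1(b), and both claims follow. Let $d\ge1$, assume the result for smaller heights, and put the call at time $0$. Step 1 takes time $O(\Delta)$.

*The stop signal reaches every contact.* Suppose the hub starts sending it at time $s$. By Lemma 6.1(a), each contact was in a listening period at some time in $[s-1.3\Delta,s]$. A gap begins with a wait of at least $2.7\Delta$. Hence no call to any $K_r$ is in progress during $[s,s+\Delta]$, and there is no burst in $K$. By Lemma 6.1(c), all contacts decode *stop* by time $s+\Delta/2$.

The call then returns within time $O(\Delta)$, with nothing left running. In particular, calls to the parts are never interfered with, and the induction hypothesis applies to them.

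*The stop signal is sent in time.* Since $B^J\ge B^{2d-1}\sqrt t$, each contact begins its run at time $t\pm2B^J$. Since $d\le n-1$, a gap of level $j\ge4n$ lasts $B^j\pm0.1B^j$. By the definition of runs, a complete $\mathcal R_j$ therefore lasts at least $9B^{j-1}$. Two gaps of level $j$ are separated by at least one such run.

Suppose *stop* has not been initiated by time $t+5B^J$. Then all contacts are executing their runs throughout
$$\mathcal I_J=[t+2B^J,\ t+5B^J].$$
We construct nested intervals $\mathcal I_j$, for decreasing $j$, such that $\mathcal I_j$ has length $3B^j$ and its interior meets no gap of level above $j$.

Given $\mathcal I_j$ with $j\ge4n$, recall that at most one contact has gaps of level $j$. If none of them meets $\mathcal I_j$, any subinterval of length $3B^{j-1}$ will do. Otherwise, take one that does. It lasts at most $1.1B^j$, so $\mathcal I_j$ extends at least $0.9B^j$ beyond it on one side. Take for $\mathcal I_{j-1}$ the $3B^{j-1}$ time units adjacent to the gap on that side. No other gap of level $j$ is this close.

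We end with an interval of length at least $3B^2$ whose interior meets no gap. All contacts are listening throughout it, so $K$ has no burst. By Lemma 6.1(c), the hub decodes every *open* within time $\Delta/2$ and initiates *stop*, a contradiction.

The call thus returns by time $t+5B^J+O(\Delta)$, and $B^J\le B^{2d-1/2}\sqrt t$. It lasts at least as long as $\mathrm{Serve}(K_1,t)$. This proves (i).

*Lost service.* Fix $v\in S\cap K_r$. The run $\mathcal R_{J+r}$ contains at most
$$(10B^{R-1})^{(J+r-j)/R}\le CB^{2\gamma(J+R-j)}$$
gaps of level $j$. During each, $v$ is inactive for at most $2B^{5nd+\gamma j}$. The run also contains at most $CB^{2\gamma(J+R)}$ listening periods, each shorter than $B^{5n}$. Adding the initial call to $K_r$ and the signaling, the total inactive time is at most
$$CB^{2\gamma(J+R)+5nd}+B^{5nd}t^\gamma+O(\Delta).$$
Since $2\gamma(J+R)\le\gamma i+3n$, this is at most $CB^{5nd+3n}t^\gamma\le B^{5n(d+1)}t^\gamma$. ∎

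In particular, $\mathrm{Serve}(V,T)$ lasts $T\pm0.1T$. By (3), each node of $S$ loses at most
$$B^{5n^2}T^\gamma\le\varepsilon T/B \tag{4}$$
units of time during the call.

### 6.5 The algorithm

The leader divides time into *epochs* of nominal length $T^2$. In each epoch it starts the following three phases afresh.

**Rest.** It initiates nothing for nominal time $C_0T$, where $C_0$ is a large constant.

**Reports.** It polls the nodes in turn by relayed signals. Node $v$ estimates $\lambda_v$ by $\nu$ times the ratio of its arrivals to its ticks since time $0$, capped at $1$. It rounds this estimate to precision $\varepsilon/(8n)$. It then relays the binary digits to the leader one by one, at nominal intervals $B^2$. With accurate clocks this phase takes time $O(B^2\log B)\le T$.

From the reported vector $\hat{\boldsymbol\lambda}$, the leader chooses a probability distribution $(a_S)$ on maximal independent sets such that
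$$\sum_Sa_S\mathbf 1_S\ge\hat{\boldsymbol\lambda}+\frac{\varepsilon}{2n}\mathbf 1_V,$$
or an arbitrary one if this is impossible. Suppose all reports are within $\varepsilon/(4n)$ of the true rates. The right side then has load at most $\rho+3\varepsilon/4<1$. So the choice is possible, and
$$\sum_{S\ni v}a_S\ge\lambda_v+\frac{\varepsilon}{4n}\qquad\text{for all }v. \tag{5}$$

**Service.** The leader makes consecutive calls to $\mathrm{Serve}(V,T)$ until the epoch ends. It charges each of its ticks to the set $S$ used in its latest call. Let $N_S$ be the number charged to $S$ in this phase, and let $N=\sum_SN_S$. Each new call uses a set minimizing $N_S-a_SN$.

Inaccurate clocks can cause false signals, so we add a safeguard. A *task* is one execution of the role of relay, hub, contact, reporter or sender of a burst. Each task is abandoned nominal time $2T$ after its creation, although a pulse, pause or burst in progress is completed. A request for a role or transmitter already in use is dropped. These rules have no effect in the situation of Proposition 6.3.

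**Lemma 6.4.** *Let $C_0$ be large enough. If clocks are accurate during an epoch, no task or transmission is in progress at the end of its rest phase, whatever the state at its start.*

*Proof.* Every task, together with its last transmission, ends within $4T$ of its creation or of the start of the epoch, whichever is later. A busy period decoded more than $\Delta$ after the start of the epoch must have begun within the epoch. So Lemma 6.1(a) applies to it, and every task created from then on during the rest phase is created by another task, directly or through a true signal.

Each such creation advances along a fixed relay path, passes from a hub to a contact, descends in the hierarchy, or starts a return or report relay. Return and report signals create no task at their destination. Chains of creations therefore have bounded length, and all tasks end within time $CT$. ∎

### 6.6 Proof of the main result 3

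Consider the following counting processes: the ticks of each node, its arrivals, its service points while active, and the leader's ticks charged to each $S$. Each has a predictable intensity bounded by $\Lambda=\max(1,\nu)$.

Let $t_k$ be the start of epoch $k$. Call the epoch *regular* if, on every subinterval of $[t_k,t_k+4T^2]$, each of these counts differs from its integrated intensity by at most $B^{1/4}(1+\ell)^{1/2}$, where $\ell$ is the length of the subinterval.

By Bernstein's inequality for counting processes, a deviation larger than $x$ on a given interval has probability at most $2\exp(-x^2/(2\Lambda\ell+2x))$. Apply this to endpoints at integer distances from $t_k$, and use monotonicity in between. For every fixed $p$ we obtain
$$\mathbb P(\text{epoch }k\text{ is not regular}\mid\mathcal F_{t_k})\le C_pB^{-p}. \tag{6}$$
In a regular epoch, clocks are accurate on $[t_k,t_k+2T^2]$, and the length $H_k=t_{k+1}-t_k$ is $T^2\pm0.1T^2$.

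Call an epoch *good* if it is regular and all unrounded estimates stay within $\varepsilon/(8n)$ of the true rates during it. In a good epoch, Lemma 6.4 gives a clean start, (5) holds, and Proposition 6.3 applies to each call.

The numbers $N_S-a_SN$ sum to zero. Each increases only during a call using $S$. It is nonpositive when that call starts, and the call contains at most $2\nu T$ ticks. Hence all these numbers are $O(T)$ in absolute value. By regularity, any interval of length $\ell$ in the epoch therefore contains at least
$$a_S\ell-CT-CB^{1/4}(1+\ell)^{1/2}$$
time units of calls using $S$. It meets at most $2+2\ell/T$ calls, each with loss bounded by (4).

Fix $v$. Let $X(s,t)$ be its number of arrivals in $(s,t]$ minus its number of service points while active. For $s<t$ in a good epoch and $\ell=t-s$, we obtain from (5)
$$X(s,t)\le-\frac{\varepsilon\ell}{4n}+\frac{2\varepsilon\ell}B+CT+CB^{1/4}(1+\ell)^{1/2}\le C_1T-\frac{\varepsilon\ell}{8n}, \tag{7}$$
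for an integer constant $C_1$. The last step uses the arithmetic-geometric mean inequality and $\varepsilon T\ge B$, which follows from (3).

Put $Z_k=(Q_v(t_k)-C_1T)^+$, and let $A_k$ be the number of arrivals at $v$ in epoch $k$. For $t\ge t_k$,
$$Q_v(t)=\max\Big\{Q_v(t_k)+X(t_k,t),\ \sup_{t_k\le s\le t}X(s,t)\Big\}.$$
In a good epoch $\varepsilon H_k\ge0.9BT$, so (7) gives $X(t_k,t_{k+1})\le-1$. It follows that $Z_{k+1}\le(Z_k-1)^+$, and that $Q_v\le Z_k+2C_1T$ throughout the epoch. In any epoch the queue grows by at most $A_k$. Let $\chi_k$ indicate that epoch $k$ is not good. As $Z_k$ is an integer,
$$Z_{k+1}^2-Z_k^2\le-Z_k+\chi_k(1+Z_k)(1+A_k)^2, \tag{8}$$
$$\int_{t_k}^{t_{k+1}}Q_v(s)\,ds\le H_k(Z_k+2C_1T)+\chi_kH_kA_k. \tag{9}$$

There are two ways for an epoch not to be good. For irregular epochs, (6) and the Cauchy–Schwarz inequality give
$$\mathbb E\big[(1+A_k+H_k)^2;\ \text{epoch }k\text{ is not regular}\mid\mathcal F_{t_k}\big]\le\tfrac14 .$$
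The probability of an inaccurate estimate after $t_k$ decays exponentially in $k$, by Poisson tail bounds. The moments of $Z_k$ grow at most polynomially in $k$. So inaccurate estimates contribute a finite total to the expectations of (8) and (9), summed over all $k$.

Let $L_t$ be the number of epochs started by time $t$. Summing (8) over these epochs and taking expectations gives
$$\mathbb E\sum_{k:\,t_k\le t}Z_k\le\mathbb EL_t+O(1)\qquad(t\to\infty).$$
The $H_k$ are identically distributed with mean $h\ge T^2$, and $H_k$ is independent of $\mathcal F_{t_k}$. Summing (9) therefore gives
$$\mathbb E\int_0^tQ_v(s)\,ds\le\big(h(2C_1T+1)+1\big)\,\mathbb EL_t+O(1).$$
By the elementary renewal theorem, $\mathbb EL_t/t\to1/h$. Summing over $v$ yields $\overline Q\le CT$. ∎

## 7. Broader implications

For nodes with Poisson clocks of fixed rate, lingering is a property of the conflict graph. Groups of nodes that cannot hear each other drift apart, and they must give up service to find a common moment of silence. No choice of back-off functions avoids this cost, and neither does memory or knowledge of the traffic. The quadratic growth found in [11] is nevertheless never optimal in this model.

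The assumption on clocks is essential to the lower bound. Nodes with perfect common time could follow a timetable. Thus the main result 2 does not cover algorithms that count the slots of a synchronized system, or whose clock rate grows with the load.

Our algorithm is designed to identify the exponent, and its constants are far too large for practical use. We have not determined whether the loss $\delta$ can be removed, or whether one algorithm can attain the exponent without a bound on the load. Nor have we determined the best exponent for rules that use only the current queue length, or the exponent for each individual direction of arrival rates on a general graph.

## References

[1] N. Bouman, S. C. Borst and J. S. H. van Leeuwaarden. Delay performance and mixing times in random-access networks. arXiv:1305.3774, 2013.

[2] M. Bradonjić, E. Kohler and R. Ostrovsky. Near-optimal radio use for wireless network synchronization. arXiv:0810.1756, 2008.

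[3] E. Castiel, S. Borst, L. Miclo, F. Simatos and P. Whiting. Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms. arXiv:1904.03980, 2019.

[4] A. Cornejo and F. Kuhn. Deploying wireless networks with beeps. In *Proc. DISC*, 2010.

[5] J. Ghaderi, S. Borst and P. Whiting. Queue-based random-access algorithms: fluid limits and stability issues. arXiv:1302.5945, 2013.

[6] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Networking*, 18, 2010.

[7] J. L. Massey and P. Mathys. The collision channel without feedback. *IEEE Trans. Inform. Theory*, 31, 1985.

[8] D. Shah and J. Shin. Randomized scheduling algorithm for queueing networks. *Ann. Appl. Probab.*, 22, 2012.

[9] D. Shah, J. Shin and P. Tetali. Efficient distributed medium access. arXiv:1104.2380, 2011.

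[10] D. Shah, D. N. C. Tse and J. N. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Trans. Inform. Theory*, 57, 2011.

[11] F. Simatos, N. Bouman and S. Borst. Lingering issues in distributed scheduling. In *Proc. ACM SIGMETRICS*, 2013. arXiv:1302.2824.

[12] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control*, 37, 1992.
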